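# The Optimal Number of Iterations for Flow Assignment on Parallel Routes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study iterative methods for the user equilibrium on $n$ parallel routes with arbitrary continuous strictly increasing delays. As in Krylatov's fixed point process, each iterate is a feasible flow, and the delays are observed only at the iterates. We prove that the best such method needs $\Theta(\ln n/\ln\ln n+\ln(1/\varepsilon))$ iterations in the worst case to reach a relative $\ell_1$-error $\varepsilon\le 1/200$. The threshold in $n$ is sharp. For $(1-o(1))\ln n/\ln\ln n$ iterations the worst-case error stays near its trivial bound 2, even for randomized methods that see all derivatives of smooth convex delays. An explicit derivative-free method makes the error tend to zero in $(1+o(1))\ln n/\ln\ln n$ iterations. We also find the order of the number of iterations when the test loads may exceed the demand by a given factor. For $N\ge3$ indivisible users on $n\ge3$ routes, the deterministic query complexity of a pure equilibrium is $\Theta(\ln N+n/N)$.

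**Keywords:** *user equilibrium, system optimum, parallel routes, global convergence, query complexity*

## INTRODUCTION

By Wardrop's principles [9], traffic is in *user equilibrium* when nobody can switch to a faster route, and at the *system optimum* when the total travel time is least. For parallel routes, Krylatov [8] expressed both assignments as fixed points of explicit mappings. His iterations converge geometrically, and under further conditions quadratically, in a neighborhood of the solution. This neighborhood depends on the delays.

The process of [8] has a special form. Every iterate assigns exactly the whole demand, and the next iterate is computed from the travel times and their slopes at the current one. Such a process can be run on a network whose delay functions are unknown. We ask how many iterations the best process of this form needs when no neighborhood of the solution is given.

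The classical algorithms for separable allocation, due to Frederickson and Johnson [4] and Hochbaum [6], evaluate the functions one at a time at freely chosen points. Bhaskar, Ligett, Schulman, and Swamy [2] consider unknown delays, but their queries are tolls. The closest work is that of Fearnley, Gairing, Goldberg, and Savani [3], on $N$ indivisible users and $n$ parallel links. Their upper bound on the number of queries contains the product $\log N\cdot\log^2 n/\log\log n$, whereas their lower bound in terms of $N$ is $\log N$.

In this article we determine the number of iterations up to a constant factor. For fixed accuracy we also determine the constant: the answer is asymptotic to $\ln n/\ln\ln n$. This cost comes from feasibility, because with unrestricted test loads the order drops to $\ln\ln n$. The same method closes the gap in [3].

Several ideas come from earlier work. The second phase of our method adapts the pruning rule of [4]. The first phase is analyzed by the counting argument used for list scheduling [5] and parallel best-first search [7]. Hiding an object behind nested layers is a standard device for lower bounds on adaptivity; see, for example, [1].

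Section 1 constructs the method, and Section 2 proves the matching lower bounds. Section 3 treats the system optimum and indivisible users. Section 4 shows that no logarithmic bound holds when routes may intersect.

## 1. A GLOBAL METHOD FOR THE USER EQUILIBRIUM

Let $n\ge3$ parallel routes carry a demand $F$, which we normalize to 1. A *flow* is a vector $f\ge0$ with $\sum_i f_i=1$. The delays $t_i$ are continuous and strictly increasing on $[0,1]$. The user equilibrium is the unique flow $f^*$ for which there is $t^*$ with
$$t_i(f_i^*)\ge t^*\ \text{ for all } i,\qquad t_i(f_i^*)=t^*\ \text{ if } f_i^*>0 .$$

Fix an *overload factor* $B\in[1,n]$. A *load* is a vector $y\in[0,1]^n$ with $1\le\sum_i y_i\le B$. In round $k$, a *method* chooses a load $y^k$ using its earlier observations and then observes $t_1(y_1^k),\dots,t_n(y_n^k)$. At the end it outputs a flow $\hat f$. Its *error* is $\|\hat f-f^*\|_1$, which never exceeds 2. For $B=1$ the loads are exactly the flows, as in [8].

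Put
$$M=B\ln n,\qquad \Lambda=\frac{\ln n}{\ln M}\ge\frac12 . \tag{1}$$
All implied constants are absolute, and $o(1)$ refers to $n\to\infty$, uniformly in $B$.

For $x,x'>0$, write $(i,x)\prec(j,x')$ if the triple $(t_i(x),i,x)$ is lexicographically smaller than $(t_j(x'),j,x')$. Then
$$0<x\le f_i^*,\quad x'>f_j^*\quad\Longrightarrow\quad (i,x)\prec(j,x'), \tag{2}$$
because $t_i(x)\le t^*<t_j(x')$. The method below uses the observations only through $\prec$. Its analysis uses only that $f^*$ is a flow satisfying (2).

**Lemma 1.** *Let $p\in[0,1]^n$ and $P=\sum_i p_i$. All values $t_i(p_i)$ can be observed in at most $2P/B+2$ rounds, and in at most three rounds if $P\le2$. If $B=1$ and $z$ is a given flow, all loads used can be taken within $\ell_1$-distance $2\|p-z\|_1$ of $z$.*

*Proof.* Scan the routes, and start a new group whenever the sum of $p_i$ in the current group would exceed $B$. Any two consecutive groups have total greater than $B$. Hence there are at most $2P/B+1$ groups, and at most three if $P\le2$. If there is only one group, split it in two. Every group $G$ now omits some route.

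Use one round for each $G$, with $y_i=p_i$ on $G$. If $\sum_G p_i\ge1$, leave the other routes empty. Otherwise distribute $1-\sum_G p_i$ over them in proportion to $z$, or arbitrarily if $z$ vanishes on them. For $B=1$, the distance between $y$ and $z$ outside $G$ equals $|\sum_G(p_i-z_i)|$. This gives the last claim. □

**Theorem 1.** *There are a deterministic method and a number*
$$k_0=(1+o(1))\Lambda+O(\ln\ln n)$$
*such that, for all continuous strictly increasing delays and all $k\ge k_0$, the error after $k$ rounds is at most $0.98^{\,k-k_0}$. If $B=1$, the iterates themselves satisfy $\|y^k-f^*\|_1\le0.98^{\,k-k_0}$ for $k\ge k_0$.*

*Proof.* We describe the two phases of the method and then count the rounds.

(I) The first phase finds upper bounds for $f^*$. Put
$$q=\frac{2M}{\ln^2M}>2,\qquad \delta_s=\frac{q^s}{n},\qquad T=\Big\lfloor\frac{4q}{B}\Big\rfloor+\lceil\log_q n\rceil .$$
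The first load is $(\delta_0,\dots,\delta_0)$. Each route has a counter $s_i$, initially 0, and $t_i(\delta_{s_i})$ is always known. Call route $i$ *open* if $\delta_{s_i+1}\le1/2$.

In each of the next $T$ rounds, list the open routes in the order $\prec$ of the pairs $(i,\delta_{s_i})$. Take the longest initial segment with $\sum\delta_{s_i+1}\le B$. Load each route of this segment with $\delta_{s_i+1}$ and increase its counter by one. If the total is below 1, the segment omits some route, since $n\delta_1>1$. In that case put the missing amount on an omitted route and ignore the observation there.

For the analysis, call an open route *due* if $\delta_{s_i}\le f_i^*$. The method does not know which routes are due, but by (2) they stand at the head of the list. Over the whole phase, the amounts $\delta_{s_i+1}$ placed on due routes add up to at most
$$\sum_i\ \sum_{s:\ \delta_s\le f_i^*}q\delta_s\le\sum_i 2qf_i^*=2q. \tag{3}$$

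If a round leaves out a due route, its segment consists of due routes and has total greater than $B-1/2\ge B/2$. By (3), there are at most $\lfloor4q/B\rfloor$ such rounds. Each of the other rounds advances every due route, and there are at least $\lceil\log_q n\rceil$ of them.

A route that is due at the end was due throughout. It would therefore have $\delta_{s_i}\ge1$, which is impossible for an open route. Thus no route is due at the end.

Set $u_i=\delta_{s_i}$ for the open routes and $u_i=1$ for the others. Then $f^*\le u$, and in both cases $u_i\le2q\delta_{s_i}$. Every $\delta_{s_i}$ is a coordinate of one of the $T+1$ loads used. Consequently,
$$W_0:=\sum_i u_i\le\min\{n,\ 2qB(T+1)\}. \tag{4}$$

(II) The second phase shrinks a box $l\le f^*\le u$, starting from $l=0$. Put
$$w=u-l,\qquad W=\sum_i w_i,\qquad \alpha=1-\sum_i l_i,\qquad \beta=\sum_i u_i-1 .$$
Then $\alpha,\beta\ge0$, $\alpha+\beta=W$, and $\alpha\le1$. If $\alpha=0$ or $\beta=0$, the equilibrium is known, and the method repeats it from then on. Otherwise let
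$$\mu=\min\{\alpha,\beta\},\qquad \theta=\sqrt{\mu/W}\le1/\sqrt2,\qquad z=l+(\alpha/W)\,w .$$
The vector $z$ is a flow in the box and serves as the current output. Its error is at most $W$. One *step* is as follows; only routes with $w_i>0$ are listed.

*Case $\alpha\le\beta$.* Observe the delays at $p=l+\theta w$ by Lemma 1. List the routes in the order $\prec$ of the pairs $(i,p_i)$. Let $W_i$ be the sum of $w_j$ over route $i$ and the routes before it. If $p_i\le f_i^*$, then (2) gives $p_j\le f_j^*$ for all these routes, and so $\theta W_i\le\alpha$. We may therefore replace $u_i$ by $p_i$ whenever $\theta W_i>\mu$.

*Case $\beta<\alpha$.* Observe the delays at $p=u-\theta w$. List the routes in the reverse order and define $W_i$ from this list. If $p_i>f_i^*$, then (2) gives $p_j>f_j^*$ for all routes counted in $W_i$, and so $\theta W_i<\beta$. We may therefore replace $l_i$ by $p_i$ whenever $\theta W_i>\mu$.

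In either case, the unchanged routes form an initial segment of total width at most $\mu/\theta=\theta W$. All other widths are multiplied by $\theta$. Since $\theta W=\sqrt{\mu W}\le\sqrt W$, the new total width satisfies
$$W'\le(2\theta-\theta^2)W\le\min\{0.92\,W,\ 2\sqrt W\}. \tag{5}$$

Also $\sum_i p_i\le1+\sqrt W$. By Lemma 1, the step takes at most $4+2\sqrt W/B$ rounds, and at most three if $W\le1$. For $B=1$, its loads lie within distance $2W$ of $z$, and hence within $3W$ of $f^*$.

(III) By (5), $W'/4\le\sqrt{W/4}$. Since $W_0\le n$, we reach $W\le8$ after $\lceil\log_2\log_2n\rceil$ steps, and $W\le1$ after 25 more. The numbers $\sqrt W$ decrease geometrically. Hence $W\le1$ holds after at most
$$k_1=1+T+O(\ln\ln n)+O(\sqrt{W_0}/B)$$
rounds in total.

We have $q/B=2\Lambda/\ln M$ and $\ln q=(1+o(1))\ln M$. Thus $T=(1+o(1))\Lambda+O(1)$, and (4) yields
$$\frac{\sqrt{W_0}}{B}\le\sqrt{2(q/B)(T+1)}=o(\Lambda).$$
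So $k_1=(1+o(1))\Lambda+O(\ln\ln n)$.

From then on, $W$ is multiplied by at most $0.92<0.98^3$ every three rounds. For $k>k_1$, both errors in the statement are at most $(3/0.92)\,0.98^{\,k-k_1}$. Taking $k_0=k_1+60$ proves Theorem 1. □

## 2. LOWER BOUNDS IN THE NETWORK OF PARALLEL ROUTES

In this section the delays belong to $C^\infty$ and satisfy $t_i'\ge1$. The methods may be randomized, and they observe *all derivatives* of $t_i$ at $y_i^k$. The bounds therefore cover the process of [8], as well as its damped and higher-order variants that evaluate the delays at feasible flows.

We will use the function
$$\omega(s)=s^2e^{1-1/s}\quad(s>0),\qquad \omega(s)=0\quad(s\le0).$$
It is smooth, convex, and nondecreasing, with $\omega(1)=1$ and $\omega'(1)=3$.

**Theorem 2.** *For each $\zeta\in(0,1)$ there is $n_0$ with the following property. Let $n\ge n_0$ and $1\le B\le n$, and let a method use $R\le(1-\zeta)\Lambda-1$ rounds. Then there are smooth convex delays for which its error exceeds $2-\zeta$ with probability at least $1-\zeta$.*

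*Proof.* We construct a random network in which one route carries almost all the traffic, and bound the speed at which a method can raise the load on that route. It suffices to prove the probability bound over this random network with the method's random choices fixed.

(I) Put
$$\xi=\frac\zeta6,\qquad \lambda=\frac{1+\ln n}{\xi^2},\qquad K=1+\frac{\lambda B}{\xi^2},\qquad h=\lfloor\log_K n\rfloor,\qquad c_j=\frac{K^j}{\lambda n}.$$
Then $h\le\ln n$ and $c_h\le\xi^2$. The difference $\ln K-\ln M$ is bounded in terms of $\xi$. For large $n$ this gives $h+1\ge(1-\xi)\Lambda$, and hence
$$R+1\le(1-\xi)(h+1). \tag{6}$$

Let $J_1,\dots,J_n\in\{0,\dots,h\}$ be independent, with $\Pr(J_i\ge j)=K^{-j}$ for $0\le j\le h$. Put $d_i=c_{J_i}$. The *reference network* has the delays
$$t_i(x)=x+\omega(x/d_i-1).$$
In *network $i$*, the delay of route $i$ is replaced by $x$. We run the method on network $I$, where $I$ is uniform on $\{1,\dots,n\}$ and independent of the $J_i$.

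In network $I$ we have $t^*\le1$. Thus $f_i^*<2d_i$ for $i\ne I$. Moreover,
$$\mathbb E\sum_i d_i\le n\sum_{j=0}^hK^{-j}c_j=\frac{h+1}{\lambda}\le\xi^2 .$$
By Markov's inequality,
$$\Pr(f_I^*\ge1-2\xi)\ge1-\xi. \tag{7}$$

(II) Regard the output as an additional load $y^{R+1}$. In the run on network $i$, let $a_i^r$ be the least $j\in\{0,\dots,h\}$ such that $y_i^1,\dots,y_i^r\le c_j$. Put $a_i^r=h+1$ if there is no such $j$, and put $a_i^0=0$. Define $\tilde y_i^r$ and $\tilde a_i^r$ in the same way from the run on the reference network.

We claim that, for $1\le r\le R+1$ and every integer $b\ge1$,
$$\Pr(a_I^r-a_I^{r-1}\ge b)\le\lambda BK^{1-b}. \tag{8}$$

In network $i$, such an increase implies one of the events
$$E_{ij}=\{a_i^{r-1}=j,\ \ y_i^r>c_{j+b-1}\},\qquad 0\le j\le h+1-b .$$
The event $E_{ij}$ is independent of $J_i$, because network $i$ does not depend on $J_i$.

Suppose that $E_{ij}$ occurs and $J_i\ge j$. In the first $r-1$ rounds, route $i$ then carries at most $c_j\le d_i$. At such loads, its delays in the two networks agree together with all derivatives. By induction on the round, the two runs choose the same loads up to and including round $r$. Therefore
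$$K^{-j}\Pr(E_{ij})\le\Pr\big(\tilde a_i^{r-1}=j,\ \tilde y_i^r>c_{j+b-1}\big)\le\frac{\mathbb E\big[\tilde y_i^r\,\mathbf 1\{\tilde a_i^{r-1}=j\}\big]}{c_{j+b-1}} .$$
Now $K^j/c_{j+b-1}=\lambda nK^{1-b}$. Summing over $j$, averaging over $i$, and using $\sum_i\tilde y_i^r\le B$ gives (8).

(III) Summing (8) over $b\ge2$, we obtain
$$\mathbb E\,(a_I^r-a_I^{r-1}-1)_+\le\frac{\lambda B}{K-1}=\xi^2 .$$
If $\hat f_I>c_h$, then $a_I^{R+1}=h+1$. By (6), in this case
$$\sum_{r=1}^{R+1}(a_I^r-a_I^{r-1}-1)_+\ge(h+1)-(R+1)\ge\xi(h+1).$$
The left side has expectation at most $\xi^2(R+1)$. Hence $\Pr(\hat f_I>c_h)\le\xi$.

Together with (7), this shows that $f_I^*-\hat f_I\ge1-2\xi-\xi^2$ with probability at least $1-2\xi$. Both vectors are flows, so their distance is then at least $2(1-2\xi-\xi^2)>2-\zeta$. This proves Theorem 2. □

The next bound holds however large the test loads are.

**Theorem 3.** *Let $0<\varepsilon\le1/200$ and $1\le B\le n$. If a method with $R$ rounds has expected error at most $\varepsilon$ for all smooth delays with $t_i'\ge1$, then*
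$$R\ge\log_2\frac{\ln(2n)}{\varepsilon}-11 .$$

*Proof.* Put
$$H=2^{R+2},\qquad \rho=(2n)^{1/H},\qquad \tau=\frac{\rho-1}{\rho+1},\qquad c_j=\frac{\rho^j}{8n}\quad(0\le j<H),\qquad \eta=\frac{\tau c_0}{2}.$$
All $c_j$ are below $1/4$, and the open intervals $((1-\tau)c_j,(1+\tau)c_j)$ are disjoint.

Independently for $i<n$, let $d_i=c_j$ with probability $\rho^{-j}/H$, and let $d_i=0$ with the remaining probability. Then
$$c_j\Pr(d_i=c_j)=\frac1{8nH},\qquad \mathbb E\,d_i=\frac1{8n}. \tag{9}$$
Take a smooth nondecreasing $\sigma$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Define
$$t_i(x)=x+4\sigma\big((x-d_i)/\eta\big)\quad(i<n),\qquad t_n(x)=x+2 .$$
If $\sum_{i<n}d_i\le1/2$, then $\sum_{i<n}(d_i+\eta)<1$, and route $n$ is used at equilibrium. In that case $2<t^*\le3$, and $d_i<f_i^*<d_i+\eta$ for all $i<n$.

Fix the method's random choices and a route $i<n$. With probability at least $1/2$, the other values $d_{i'}$ have sum at most $1/4$. Fix such values, and let $d_i$ range over $c_0,\dots,c_{H-1}$.

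For a given load, the observation on route $i$ is that of the function $x$, or that of $x+4$, or else $d_i<y_i<d_i+\eta$. The last case occurs for at most one $c_j$. By induction on $R$, there are at most $2^{R+1}-1<H/2$ different runs, and hence fewer than $H/2$ different outputs.

For at least $H/2$ indices $j$ we therefore have $|\hat f_i-c_j|\ge\tau c_j$, and so $|\hat f_i-f_i^*|\ge\tau c_j/2$. By (9), the expected error on route $i$ is at least
$$\frac12\cdot\frac H2\cdot\frac{\tau}{16nH}=\frac{\tau}{64n}.$$
Summing over $i<n$ gives $\tau\le128\varepsilon\le0.64$.

Finally, $\tau=\tanh s$ with $s=\ln(2n)/2^{R+3}$, and $\tanh s\ge\frac34\min\{s,1\}$. It follows that $s<2^8\varepsilon$, which proves Theorem 3. □

Let $R_B(n,\varepsilon)$ be the least number of rounds that guarantees error at most $\varepsilon$. It may be defined in the deterministic model of Section 1, or in the model of this section with expected error. The following holds for both definitions.

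**Corollary.** *For $n\ge3$, $1\le B\le n$, and $0<\varepsilon\le1/200$,*
$$R_B(n,\varepsilon)=\Theta\Big(\frac{\ln n}{\ln(B\ln n)}+\ln\ln n+\ln\frac1\varepsilon\Big). \tag{10}$$
*For every fixed $\varepsilon\in(0,2)$,*
$$R_1(n,\varepsilon)=(1+o(1))\,\frac{\ln n}{\ln\ln n}. \tag{11}$$

*Proof.* Theorem 1 gives both upper bounds. For the lower bound in (10), note that at least one round is needed, since the equilibrium may be concentrated on any route. This absorbs the additive constants in Theorem 3 and in Theorem 2 with $\zeta=1/2$, and covers the values $n<n_0$ in the latter. For (11), apply Theorem 2 with an arbitrarily small $\zeta$ such that $(2-\zeta)(1-\zeta)>\varepsilon$. □

**Remark.** For fixed $\varepsilon\le1/200$, formula (10) gives order $\ln\ln n$ when $B=n$. It gives order $\ln n/\ln\ln n$ whenever $B$ is bounded by a fixed power of $\ln n$. Thus a moderate amount of extra test traffic does not remove the cost of feasibility.

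## 3. THE SYSTEM OPTIMUM AND INDIVISIBLE USERS

As in [8], we pass to the system optimum through the marginal delays $g_i(x)=t_i(x)+xt_i'(x)$.

**Theorem 4.** *Suppose the delays are convex, strictly increasing, and of class $C^1$, and the method observes $t_i$ and $t_i'$. Then Theorem 1 holds with the system optimum in place of $f^*$. Theorem 2 also holds for the system optimum. In particular, (11) remains true for this class of delays.*

*Proof.* The functions $g_i$ are continuous and strictly increasing, and the system optimum is their user equilibrium. Their values are observed, so Theorem 1 applies.

In the proof of Theorem 2, the definition of $f^*$ is used only to obtain $f_i^*<2d_i$ for $i\ne I$. For the system optimum this follows from $g_I\le2$ on $[0,1]$ and $g_i(2d_i)>2\omega'(1)=6$. □

Now let $N$ indivisible users choose among $n$ routes with nondecreasing delays $t_i:\{1,\dots,N\}\to\mathbb R$. A *query* assigns all $N$ users and reveals the delays of the occupied routes. An assignment $f$ is a *pure equilibrium* if $t_i(f_i)\le t_j(f_j+1)$ whenever $f_i>0$ and $j\ne i$. This is the parallel-link problem of [3].

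**Theorem 5.** *For $n,N\ge3$, the least number of queries with which a deterministic method always finds a pure equilibrium is $\Theta(\ln N+n/N)$.*

*Proof.* Order the pairs $(i,x)$ with $x\in\{1,\dots,N\}$ by $\prec$. Let $f_i^*$ be the number of pairs of route $i$ among the first $N$. Then $f^*$ is a pure equilibrium.

If $n>N$, observe all values $t_i(1)$ in $\lceil n/N\rceil$ queries. Only the $N$ routes whose pairs $(i,1)$ come first can be used by $f^*$. We may therefore assume that $n\le N$.

Extend the delays by $t_i(x)=t_i(\lceil x\rceil)$ for $0<x\le N$. Property (2) then holds for real arguments, so the method of Theorem 1 applies with $F=N$ and $B=1$. Each of its loads satisfies $\lceil y_i\rceil\le N$ and $\sum_i\lceil y_i\rceil\le2N$. The grouping in Lemma 1 simulates it by at most three queries, with the spare users placed on one route outside the group. After $O(\ln N)$ rounds the relative error is at most $1/(3N)$, and rounding gives $f^*$.

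For the lower bound, let route 1 have delay 0 for up to $d$ users and delay 2 beyond that. Let route 2 have delay 1, and let all other routes have delay 3. For each $d\in\{0,\dots,N\}$, the only equilibrium is $(d,N-d,0,\dots,0)$. A query has at most two possible answers, so $\log_2(N+1)$ queries are needed.

Next, answer every query with delay 1 on all occupied routes. After fewer than $n/N$ queries, some route has never been occupied. Its delay may be identically 0 or identically 2, and these two games have no common equilibrium. This proves Theorem 5. □

## 4. A NETWORK WITH INTERSECTING ROUTES

Parallel routes are often used as building blocks for general networks. The logarithmic bound does not carry over to such networks. Here a round chooses a feasible unit flow and reveals the delay of every link, with all derivatives, at that flow.

**Theorem 6.** *For each integer $L\ge3$ there is an acyclic network with one origin-destination pair and $O(L^7)$ links with the following property. For every randomized method with at most $L-2$ rounds, there are smooth convex strictly increasing delays for which, with probability at least $3/4$, the output differs from the equilibrium by more than $1/2$ on some link.*

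*Proof.* Put $D=16L^3$ and $\delta=1/(8DL)$. Take an origin $v_0$, layers $V_1,\dots,V_L$ of $D$ nodes each, and a destination. Include all links between consecutive layers, from $v_0$ to $V_1$, and from $V_L$ to the destination.

Choose $v_j\in V_j$ uniformly and independently. Call the links $v_{j-1}v_j$ and the links into the destination *wide*, and give them the delay $x/(L+1)$. Every other link is *narrow* and has the delay $x/(L+1)+\omega(x/\delta-1)$.

The route through $v_1,\dots,v_L$ always has delay at most 1. Hence each narrow link carries less than $2\delta$ at equilibrium. Fewer than $DL$ narrow links leave this route, so the link $v_{L-1}v_L$ carries at least $3/4$.

Fix the method's random choices and regard its output as one more flow. Consider an auxiliary run in which round $r$ is answered as if the links $v_{j-1}v_j$ with $j>r$ were narrow. Its $r$th flow depends only on $v_1,\dots,v_{r-1}$.

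For $j>r$, the link $v_{j-1}v_j$ is independent of this flow and is uniform among $D^2$ links that together carry one unit. It therefore carries more than $\delta$ with probability at most $1/(\delta D^2)=8L/D$. There are fewer than $L^2/2$ pairs $r<j\le L$, so with probability at least $3/4$ none of these events occurs.

In that case the true run coincides with the auxiliary run, and the output puts at most $\delta$ on $v_{L-1}v_L$. Averaging over the choice of the nodes proves Theorem 6. □

## CONCLUSION

On $n$ parallel routes with arbitrary continuous strictly increasing delays, an iteration through feasible flows can converge geometrically with a universal ratio after $(1+o(1))\ln n/\ln\ln n$ initial rounds. In the worst case, neither randomization nor derivatives shorten this initial period asymptotically, even for smooth convex delays. We have not determined the best universal ratio, which Theorems 1 and 3 place between $1/2$ and $0.98$. We also do not claim that the exponent in Theorem 6 is optimal.
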